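\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,graphicx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\OPT}{\mathit{OPT}}
\newenvironment{algo}[1]
 {\par\medskip\noindent\hrulefill\par\noindent\textbf{Algorithm #1}\par\small}
 {\par\noindent\hrulefill\par\medskip}

\begin{document}

\title{Online joint replenishment with flow time on a single machine: a cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online combination of joint replenishment and single machine scheduling. A job can be processed only when all the resources it requires have been ordered since its release, and the objective is the ordering cost plus the total weighted flow time. A constant competitive ratio was known for one resource and unit-time jobs of unit weight. We allow any number of resources and any positive, monotone, subadditive ordering cost. Let $\Delta$ be the cost of the most expensive order divided by that of the cheapest one. For every such cost function, the best competitive ratio is $\Theta(\Delta^{1/3})$, both for preemptive jobs of arbitrary lengths and unit weights, and for non-preemptive unit-time jobs of arbitrary weights. Hence it is constant for one resource, and unbounded already for two. If the cost is the usual sum of a joint cost and item costs, and the online machine has speed $1+\varepsilon\le 2$, then the best ratio for the same two problems is $\Theta(\min\{\Delta^{1/3},\varepsilon^{-1/2}\})$. For unit-time jobs of unit weight at unit speed it is $\Theta(\bar\Delta^{1/4})$, where $\bar\Delta$ is computed like $\Delta$ after adding one to the cost of each order. The algorithms are deterministic, with no claim on their running time, and the lower bounds hold for randomized algorithms.
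\end{abstract}

\section{Introduction}\label{sec:intro}

In the make-to-order version of the Joint Replenishment Problem (JRP), demands arrive over time and wait until their item types are ordered. Combining orders saves ordering costs, but makes the demands wait longer. Gy\"orgyi, Kis, Tam\'asi and B\'ek\'esi~\cite{gktb} added the next stage of production to this model: the demands are jobs, the item types are resources, and a job whose resources have arrived must still be processed on a machine. They gave a 2-competitive online algorithm for the ordering cost plus the total flow time. It needs a single resource, unit processing times and unit weights.

Each of the two stages is well understood on its own. JRP has a 3-competitive algorithm for any number of item types~\cite{buchbinder}, and the shortest remaining processing time (SRPT) rule minimizes the total flow time on a preemptive machine~\cite{schrage}. The question is how much is lost when the stages are joined. In JRP, a late order harms only the demands that wait for it. In the joint model it may also leave the machine idle, and the lost time is passed on to later jobs for as long as the machine stays fully loaded.

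We determine this loss up to a constant factor, for each ordering cost function separately, in two main cases: preemptive jobs of arbitrary lengths and unit weights, and unit-time jobs of arbitrary weights. It is the cube root of the ratio between the most and the least expensive order. Apart from this ratio, the number of resources, the processing times and the weights play no role. For the usual JRP costs, a slightly faster machine gives a bound independent of the costs, and we find the order of this bound as well. In these two cases the ordering decisions need no information about the machine or the processing times. The main tool is an offline theorem on how much the optimal weighted flow time can grow when the jobs become available later.

Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:problem} defines the problems and lists the results. The offline bounds are proved in Section~\ref{sec:offline}. Section~\ref{sec:online} establishes the cube-root law, Section~\ref{sec:speed} treats a faster machine, and Section~\ref{sec:unit} deals with unit-time jobs of unit weight. Section~\ref{sec:conclusions} collects some open questions.

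\section{Literature review}\label{sec:lit}

The combined problem was introduced in~\cite{gktb}. Besides offline results, that paper contains the 2-competitive algorithm mentioned above and a lower bound of $3/2$ for the same special case. A sequel~\cite{gkt} gives a 2-competitive algorithm for the maximum flow time, again with one resource and unit-time jobs, released at distinct dates. We know of no competitive analysis for the total flow time in this model with several resources, or with distinct processing times or weights.

Without the machine, the single-resource problem is TCP acknowledgment, for which Dooly et al.~\cite{dooly} give a 2-competitive algorithm. For JRP, Buchbinder et al.~\cite{buchbinder} obtain ratio 3, and Bienkowski et al.~\cite{bienkowski} prove a lower bound of 2.754. For general subadditive ordering costs, the ratios of Carrasco et al.~\cite{carrasco} and of Azar and Touitou~\cite{at20} are logarithmic in the number of demands and of item types, respectively. In all these models a demand needs a single item type. Our first ordering algorithm borrows the geometrically growing budgets of this line of work. The second one borrows the counters and the look-ahead step of primal-dual algorithms such as that of~\cite{buchbinder}.

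Without replenishments, the non-preemptive total flow time problem has competitive ratio $\Theta(n)$ for $n$ jobs~\cite{epstein}. This is why we allow preemption when the processing times differ. If the weights differ too, then no deterministic algorithm has a constant ratio even with preemption~\cite{bansalchan}. Logarithmic ratios are known~\cite{at18}, and the highest density first rule is $O(1/\varepsilon)$-competitive with speed $1+\varepsilon$~\cite{becchetti}. We use three familiar devices from this area: density classes, as in~\cite{ckz}, the stretching of time windows on a faster machine, as in~\cite{pstw}, and streams of jobs that preserve a backlog, as in~\cite{mpt}.

Two other models join batching costs with a machine. In integrated production and distribution the batches are formed \emph{after} processing. There, Azar et al.~\cite{aejv} obtain ratios that are polylogarithmic in the spread of the delivery costs and of the processing times. Our results show that batching \emph{before} processing forces a polynomial dependence on the spread of the costs. Lu et al.~\cite{lu} study a batch processor, on which the jobs served by one purchase run simultaneously. Their ratio for the total flow time is linear in the spread of the processing times, and this is necessary in their model even for a fixed ordering cost.

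\section{Problem statement and overview of the results}\label{sec:problem}

There is one machine and a set $\R=\{R_1,\ldots,R_s\}$ of resources. Each of the $n$ jobs has a release date $r_j\ge0$, a processing time (length) $p_j>0$, a weight $w_j>0$, and a non-empty set $R(j)\subseteq\R$ of required resources. A \emph{replenishment structure} $\Q$ is a finite sequence of orders, each of which replenishes a non-empty set of resources at some time. The \emph{ready time} $\rho_j$ of job $j$ is the first time $t$ such that every resource in $R(j)$ is replenished in $[r_j,t]$. The job \emph{waits} during $[r_j,\rho_j)$, and it cannot be processed before $\rho_j$. If it completes at $C_j$, then its flow time is $F_j=C_j-r_j$.

Replenishing $X\subseteq\R$ costs $f(X)$, and $c_\Q$ is the total cost of the orders. Throughout the paper, $f(\emptyset)=0$, $f$ is positive on non-empty sets, $f(X)\le f(Y)$ for $X\subseteq Y$, and $f(X\cup Y)\le f(X)+f(Y)$. In particular, simultaneous orders can be merged at no extra cost. The model of~\cite{gktb} has the \emph{standard cost} $f(X)=K_0+\sum_{R_i\in X}K_i$ with all $K_i\ge 0$. Other examples are the costs of multi-level aggregation, Steiner tree and set cover. Let
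\[
\Kmin:=\min_i f(\{R_i\}),\quad \Kmax:=f(\R),\quad
\Delta:=\frac{\Kmax}{\Kmin},\quad \bar\Delta:=\frac{\Kmax+1}{\Kmin+1}.
\]
In the notation of~\cite{gktb}, we consider the problems
\begin{align*}
\text{(A)}\quad&1|jrp,r_j,pmtn|\textstyle\sum F_j+c_\Q, &
\text{(B)}\quad&1|jrp,p_j=1,r_j|\textstyle\sum w_jF_j+c_\Q,\\
\text{(C)}\quad&1|jrp,r_j,pmtn|\textstyle\sum w_jF_j+c_\Q, &
\text{(U)}\quad&1|jrp,p_j=1,r_j|\textstyle\sum F_j+c_\Q.
\end{align*}
Problems (B) and (U) are non-preemptive, and $w_j=1$ in (A) and (U).

An online algorithm knows $f$. It learns job $j$ at time $r_j$, before taking any decision at that time. It is $\alpha$-competitive if its (expected) cost is at most $\alpha\cdot\OPT$ on every fixed instance, where $\OPT$ is the offline optimum. The machine has unit speed unless stated otherwise. If the algorithm is given speed $1+\varepsilon$, then $\OPT$ still refers to unit speed.

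\begin{example}
Let $K_0=0$, $K_1=1$ and $K_2=K$, and let all jobs have unit length and weight. At time $0$, $b$ jobs arrive that require $R_2$. If $K$ is large, then it is tempting to wait for more of them. Suppose that $R_2$ is not ordered before time $b$, and then a job requiring $R_1$ arrives at each of the times $b,b+1,\ldots,b+T-1$. The machine cannot catch up, so the total flow time is at least $bT$. Ordering at every release date costs only $K+b(b+1)/2+2T$ in total.
\end{example}

\noindent\emph{Results of the paper.} Table~\ref{tab:results} gives an overview. All the hidden constants are absolute, and we have not tried to optimize them. The $\Theta$ bounds hold for each individual cost function. The upper bounds are attained by deterministic algorithms, and the lower bounds are valid for randomized ones. As usual in competitive analysis, the running time is not restricted.

\begin{table}[ht]
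\caption{Results of the paper. Here $0<\varepsilon\le1$, and $\beta$ is the ratio of any online algorithm for $1|r_j,pmtn|\sum w_jF_j$.}\label{tab:results}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\hline
Problem & Ordering cost & Speed & Best competitive ratio & Source\\
\hline
(A), (B) & one resource & $1$ & $\Theta(1)$ & Theorem~\ref{thm:upper}\\
(A), (B) & any $f$ & $1$ & $\Theta(\Delta^{1/3})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
(A), (B) & standard & $1+\varepsilon$ & $\Theta(\min\{\Delta^{1/3},\varepsilon^{-1/2}\})$ & Theorems~\ref{thm:lower}, \ref{thm:speed}\\
(U) & any $f$ & $1$ & $\Theta(\bar\Delta^{1/4})$ & Theorems~\ref{thm:unitupper}, \ref{thm:unitlower}\\
\hline
(C) & any $f$ & $1$ & $O(\beta\Delta^{1/3})$ & Corollary~\ref{cor:weighted}\\
(C) & standard & $1+\varepsilon$ & $O(1/\varepsilon)$ & Corollary~\ref{cor:scalable}\\
\hline
\end{tabular}}
\end{table}

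\noindent\emph{Preliminaries.} Fix an optimal solution $(S^\star,\Q^\star)$, with orders at times $t_1<\cdots<t_q$, ready times $\rho_j^\star$ and completion times $C_j^\star$. Let $c^\star$ be its ordering cost, $F^\star$ its total weighted flow time, and $W^\star:=\sum_j w_j(\rho^\star_j-r_j)$ its total weighted waiting time. Then
\[
\OPT=c^\star+F^\star,\qquad W^\star\le F^\star,\qquad q\Kmin\le c^\star .
\]
As in~\cite{gktb}, each order can be moved back to the latest release date not after it. This gives the following.

\begin{observation}\label{obs:q}
We may assume that $q\le n$.
\end{observation}

For ready times $\rho=(\rho_j)$, let $\Phi_\sigma(\rho)$ be the minimum of $\sum_jw_j(C_j-r_j)$ over the preemptive schedules of speed $\sigma$ that process no job before its ready time. The next lemma separates the scheduling decisions from the ordering decisions.

\begin{lemma}\label{lem:machine}
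In problems (A) and (B), if job $j$ is handed to a machine of speed $\sigma$ at time $\rho_j$, then an online rule achieves total weighted flow time at most $2\Phi_\sigma(\rho)$.
\end{lemma}

\begin{proof}
In (A), SRPT achieves $\Phi_\sigma(\rho)$~\cite{schrage}. In (B), whenever the machine is free, start a heaviest ready job, if there is one. Let $S_j$ be the starting time of $j$, and say that $j$ \emph{queues} during $[\rho_j,S_j)$.

Fix $\omega>0$, and call $j$ heavy if $w_j\ge\omega$. Suppose that a heavy job queues at time $t$. Let $a$ be the smallest time such that some heavy job queues at every moment of $[a,t]$, and let $n'$ be the number of heavy jobs with $\rho_j\in[a,t]$. Every heavy job that queues at some moment of $[a,t]$ is one of these. The rule starts at least $\lfloor\sigma(t-a)\rfloor$ jobs in $(a,t]$, all of which are among these $n'$ jobs. On the other hand, no schedule completes more than $\lfloor\sigma(t-a)\rfloor$ of them by time $t$. So the number of heavy jobs queueing at $t$ is at most the number of ready, unfinished heavy jobs in any schedule. Integrating over $t$ and $\omega$, we get $\sum_jw_j(S_j-\rho_j)\le\Phi_\sigma(\rho)-\sum_jw_j(\rho_j-r_j)$. The lemma follows, since $\sum_jw_j/\sigma\le\Phi_\sigma(\rho)$.
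\end{proof}

\section{Offline scheduling with postponed ready times}\label{sec:offline}

In this section the lengths and the weights are arbitrary. We compare $\Phi_\sigma(\rho)$ with $F^\star$ for given ready times $\rho_j\ge r_j$. Let
\[
x_j:=(\rho_j-\rho_j^\star)^+,\qquad E:=\sum_jw_jx_j,
\]
where $y^+=\max\{y,0\}$. We call $E$ the \emph{excess} of $\rho$. On a faster machine it is the only parameter needed.

\begin{lemma}\label{lem:faster}
$\Phi_{1+\varepsilon}(\rho)\le F^\star+(1+1/\varepsilon)E$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Give job $j$ the deadline $D_j:=\max\{C_j^\star,\rho_j+x_j/\varepsilon\}$. Then $\rho_j<D_j\le C_j^\star+(1+1/\varepsilon)x_j$. By Horn's condition~\cite{horn}, all the deadlines can be met if, for all $a<b$, the jobs with $[\rho_j,D_j]\subseteq[a,b]$ have total length at most $(1+\varepsilon)(b-a)$. Such a job has $x_j\le\varepsilon(b-a)$. Hence $S^\star$ processes it within $[a-\varepsilon(b-a),b]$, and the condition holds.
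\end{proof}

At unit speed a backlog may last for an arbitrarily long time, so we also need to limit its size. For $H>0$, we say that $\rho$ is \emph{$H$-bounded} if
\begin{equation}\label{eq:bounded}
\sum_{j:\,r_j\le t}w_j(\rho_j-t)^+\le H\qquad\text{for every }t.
\end{equation}

\begin{theorem}\label{thm:offline}
If $\rho$ is $H$-bounded, then
\[
\Phi_1(\rho)\le545F^\star+401E+140\sqrt{HqF^\star}.
\]
\end{theorem}

The proof cuts the jobs into small pieces and schedules these by density. Condition~\eqref{eq:bounded} limits the backlog at each density. A backlog can survive only while $S^\star$ keeps the machine busy. For this, $S^\star$ must also work shortly before its orders, on jobs that have been ready since the preceding order, and so it pays for their flow time.

\begin{proof}
\emph{Pieces.} If $w_jp_j\ge2H$, then we \emph{split} job $j$ into $\lfloor w_jp_j/H\rfloor$ pieces of equal length. Every other job is a single piece. A piece $v$ of job $j$ has length $p_v$, weight $w_v:=w_j$ and density $\delta_v:=w_v/p_v$. We always have $w_vp_v<2H$, and $w_vp_v\ge H$ if $j$ is split.

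We regard $S^\star$ as processing the pieces of a job one after the other. Let it start $v$ at $a_v$ and complete it at $b_v$, and put $\rho_v:=\max\{\rho_j,a_v\}$. Taking $t=r_j$ in~\eqref{eq:bounded} gives $\rho_j\le r_j+H/w_j$. So if $j$ is split, then $S^\star$ completes its first piece no earlier than $\rho_j$. In particular, only the first piece of a job can have $a_v<\rho_j$. Define the \emph{window} of $v$ by
\[
I_v:=\begin{cases}[a_v,b_v]&\text{if $j$ is split,}\\
[\rho^\star_j,\max\{\rho_j,C^\star_j\}]&\text{otherwise.}\end{cases}
\]
The window contains $\rho_v$ and $[a_v,b_v]$, and
\begin{equation}\label{eq:windows}
\sum_vw_v|I_v|\le F^\star+E.
\end{equation}

\emph{The schedule.} Piece $v$ has \emph{class} $k\in\mathbb Z$ if $2^k\le\delta_v<2^{k+1}$. It is \emph{open} from $\rho_v$ until its completion time $C_v$. At any time we process an open piece of the highest class, and within a class we follow a fixed non-decreasing $\rho_v$ order. Thus each class has at most one open piece that is partly processed. No job is processed before its ready time, and job $j$ completes by $\max\{\rho_j,C_j^\star\}+\sum_{v}(C_v-\rho_v)$, where the sum is over its pieces. Therefore
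\begin{equation}\label{eq:Y}
\Phi_1(\rho)\le F^\star+E+Y,\qquad\text{where } Y:=\sum_vw_v(C_v-\rho_v).
\end{equation}

A \emph{$k$-period} is a maximal interval $[a,a+T)$ throughout which some piece of class at least $k$ is open. Its \emph{members} are the pieces of class at least $k$ with $\rho_v\in[a,a+T)$. Exactly these pieces are processed in the period, so their total length is $T$. Let $h_k:=\sqrt{H/2^k}$, and let $A_k(t)$ be the total length of the pieces of class at least $k$ with $a_v\le t<b_v$.

\begin{claim}\label{clm:backlog}
At any time $t$ of a $k$-period $[a,a+T)$, the open pieces of class $k$ have total length at most $\min\{T,4h_k\}+A_k(t)$.
\end{claim}

\begin{proof}
The bound $T$ is clear. For the other bound, divide the members with $\rho_v\le t$ into three groups.
\begin{enumerate}[(i)]
\item Those with $b_v>t$ have total length at most $A_k(t)$.
\item Those with $b_v\le t$ and $a_v\ge a-h_k$ are processed by $S^\star$ within $[a-h_k,t]$. Their total length is at most $t-a+h_k$.
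\item The remaining ones have $a_v<a-h_k$. They are first pieces of distinct jobs with $r_j<a-h_k$ and $\rho_j\ge a$. By~\eqref{eq:bounded} at time $a-h_k$, their total weight is at most $H/h_k$. So their total length is at most $H/(2^kh_k)=h_k$.
\end{enumerate}
The machine has spent $t-a$ time on these members, so their remaining work is at most $2h_k+A_k(t)$. At most one open piece of class $k$ is partly processed, and its length is $p_v=\sqrt{w_vp_v/\delta_v}<2h_k$.
\end{proof}

Now $Y$ is the integral of the total weight of the open pieces, and a piece of class $k$ has weight less than $2^{k+1}p_v$. Summing a geometric series for each piece, we see that $\sum_k2^{k+1}A_k(t)$ is at most four times the total weight of the pieces with $a_v\le t<b_v$. The integral of this weight is at most $F^\star$. So Claim~\ref{clm:backlog} gives
\begin{equation}\label{eq:X}
Y\le4F^\star+\sum_k\ \sum_{k\text{-periods }[a,a+T)}2^{k+1}\,T\min\{T,4h_k\}.
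\end{equation}

\emph{Charging the periods.} Consider a time $t$ at which $S^\star$ processes an unsplit job. Let $t_\ell$ be the last order time of $\Q^\star$ not after $t$, and let $u(t):=t-t_\ell$. We call $t$ \emph{early} if $u(t)<(t_{\ell+1}-t_\ell)/2$, where $t_{q+1}:=\infty$, and \emph{late} otherwise. Let $z_v:=p_v$ if $v$ belongs to a split job. Otherwise, let $z_v$ be the amount of late time that $S^\star$ spends on $v$.

\begin{claim}\label{clm:charge}
For each $k$-period $[a,a+T)$,
\[
2^{k+1}T\min\{T,4h_k\}\le\sum_{\text{members }v}\Bigl(200\cdot2^kp_v|I_v|+40\sqrt{2^kH}\,z_v\Bigr).
\]
\end{claim}

\begin{proof}
Call a member \emph{slow} if $|I_v|\ge T/10$, and \emph{fast} otherwise. If the slow members have total length at least $T/10$, then $T^2\le100\sum_vp_v|I_v|$, and we are done.

Otherwise the fast members have total length at least $0.9T$. Their windows lie in the interval $I:=[a-0.1T,a+1.1T]$. Let $t$ be an early time at which $S^\star$ processes a fast unsplit job $j$, and let $t_\ell$ be as above. Since $\rho_j^\star$ is an order time, $\rho^\star_j\le t_\ell\le t$. Hence $t_\ell\in I$ and
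\[
t-t_\ell\le\min\{T/10,(t_{\ell+1}-t_\ell)/2\}.
\]
Use the first bound for the last order time in $I$, and the second bound for the other order times in $I$. It follows that these early times have total measure at most $T/10+|I|/2=0.7T$. So $\sum_vz_v\ge0.2T$, and $2^{k+1}T\cdot4h_k=8\sqrt{2^kH}\,T\le40\sqrt{2^kH}\sum_vz_v$.
\end{proof}

A piece $v$ is a member of exactly one $k$-period for each $k$ up to its class. Over these values of $k$ we have $\sum_k2^k\le2\delta_v$ and $\sum_k2^{k/2}\le3.5\sqrt{\delta_v}$. By Claim~\ref{clm:charge} and~\eqref{eq:windows}, the double sum in~\eqref{eq:X} is at most
\begin{equation}\label{eq:sum}
400(F^\star+E)+140\sum_vz_v\sqrt{H\delta_v}.
\end{equation}
A piece of a split job has $z_v\sqrt{H\delta_v}=\sqrt{Hw_vp_v}\le w_vp_v$. These terms add up to at most $F^\star$.

For the unsplit jobs, let $Z$ be the set of late times, and let $\delta(t)$ be the density of the job that $S^\star$ processes at $t\in Z$. If this job is $j$, then $u(t)\le C_j^\star-r_j$. Hence $\int_Z\delta(t)u(t)\,dt\le F^\star$. The late times lie in the second halves of the intervals $[t_\ell,t_{\ell+1})$ with $\ell<q$, so $\int_Zdt/u(t)\le q\ln2\le q$. By the Cauchy--Schwarz inequality,
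\[
\sum_{v\text{ unsplit}}z_v\sqrt{H\delta_v}=\sqrt H\int_Z\sqrt{\delta(t)}\,dt\le\sqrt{HqF^\star}.
\]
Substituting these two bounds into~\eqref{eq:sum}, and then using~\eqref{eq:X} and~\eqref{eq:Y}, proves the theorem.
\end{proof}

\section{Competitive analysis for general ordering costs}\label{sec:online}

\subsection{Online algorithm for problems (A) and (B)}

To use Theorem~\ref{thm:offline}, we need an algorithm that loses only a constant factor in waiting time. In exchange, it may spend much more on orders than the optimum does.

The algorithm has two positive integer parameters $d$ and $\lambda$ with $\lambda^d\ge\Delta$. Let $B_i:=\lambda^i\Kmin$. Let $W(t):=\sum_jw_j(\min\{t,\rho_j\}-r_j)^+$ be the weighted waiting time incurred by the algorithm up to time $t$. Put $\tau_0:=-\infty$. For $h\ge1$, let $\tau_h$ be the first time with $W(t)=h\Kmin$, or $\infty$ if there is no such time. For $0\le i<d$, the \emph{$i$-epochs} are the intervals $(\tau_{h\lambda^i},\tau_{(h+1)\lambda^i}]$, $h\ge 0$. They are nested, and $W$ grows by at most $B_i$ during an $i$-epoch.

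\begin{algo}{Epochs$(d,\lambda)$}
\begin{enumerate}
\item When an $i$-epoch with $i\le d-2$ ends, let $P$ be the $(i+1)$-epoch that contains it. Among the sets $X\subseteq\R$ with $f(X)\le B_{i+1}$, replenish one that minimizes the total weight of the jobs that have been released in $P$ and remain waiting.
\item When a $(d-1)$-epoch ends, replenish $\R$.
\end{enumerate}
\end{algo}

At most $n$ of the $(d-1)$-epochs end, because each ending makes some job ready. Also, no job waits forever, since this would end the current $(d-1)$-epoch.

\begin{lemma}\label{lem:epochs}
Let $W:=W(\infty)$. Algorithm Epochs produces $B_{d-1}$-bounded ready times, with $W\le c^\star+W^\star$ and $c_\Q\le d\lambda W$. Here $\Q^\star$ can be any replenishment structure that makes all the jobs ready.
\end{lemma}

\begin{proof}
The jobs released by time $t$ become ready no later than the end of the $(d-1)$-epoch containing $t$. This gives~\eqref{eq:bounded} with $H=B_{d-1}$. At most $W/B_i$ of the $i$-epochs end, and each of them causes an order of cost at most $B_{i+1}=\lambda B_i$. For $i=d-1$ this uses $B_d\ge\Kmax$. Hence $c_\Q\le d\lambda W$.

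For an epoch $P$, let $c^\star[P]$ be the cost of the orders of $\Q^\star$ in $P$. Let $W[P]$ and $W^\star[P]$ be the weighted waiting time incurred during $P$ by the jobs released in $P$, under the algorithm and under $\Q^\star$, respectively. We prove by induction on $i$ that every $i$-epoch satisfies
\begin{equation}\label{eq:epoch}
W[P]\le c^\star[P]+W^\star[P].
\end{equation}
This is clear if $c^\star[P]\ge B_i$, so suppose that $c^\star[P]<B_i$. If $i=0$, then $\Q^\star$ has no order in $P$. So the jobs released in $P$ wait under $\Q^\star$ until the end of $P$, and \eqref{eq:epoch} holds.

Let $i>0$, and let $X$ be the union of the orders of $\Q^\star$ in $P$. By subadditivity, $f(X)<B_i$. Under $\Q^\star$, the jobs released in $P$ with $R(j)\not\subseteq X$ wait until the end of $P$. Consider an $(i-1)$-epoch $P'\subseteq P$ other than the first one, and let it begin at $\tau$. At time $\tau$ the set $X$ was a candidate in step~1. So among the jobs released in $P$ up to $\tau$, those left waiting by the algorithm weigh no more than those with $R(j)\not\subseteq X$. Therefore, during $P'$, the jobs released in $P$ before $P'$ incur no more weighted waiting time than under $\Q^\star$. The induction hypothesis covers the waiting during $P'$ of the jobs released in $P'$, also when $P'$ is the first one. Summing over all $P'$ gives~\eqref{eq:epoch}.

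No job waits beyond the $(d-1)$-epoch of its release. Summing~\eqref{eq:epoch} over these epochs completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For every cost function $f$, problems (A) and (B) have deterministic $O(\Delta^{1/3})$-competitive algorithms. In particular, they have $O(1)$-competitive algorithms if $s=1$.
\end{theorem}

\begin{proof}
Run Epochs with $d=3$ and $\lambda=\lceil\Delta^{1/3}\rceil$. By Lemma~\ref{lem:epochs}, $c_\Q\le3\lambda\OPT$ and $E\le W\le\OPT$, and the ready times are $H$-bounded for $H=\lambda^2\Kmin$. Since $q\Kmin\le c^\star$, we have $\sqrt{HqF^\star}\le\lambda\sqrt{c^\star F^\star}\le\lambda\OPT/2$. Theorem~\ref{thm:offline} yields
\begin{equation}\label{eq:phi}
\Phi_1(\rho)\le(946+70\lambda)\OPT,
\end{equation}
and it remains to schedule the jobs by Lemma~\ref{lem:machine}.
\end{proof}

The bound on $c_\Q$ and inequality~\eqref{eq:phi} hold for arbitrary lengths and weights. So any online scheduler can be run with the $\rho_j$ as release dates.

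\begin{corollary}\label{cor:weighted}
If $1|r_j,pmtn|\sum w_jF_j$ has a $\beta$-competitive algorithm, where $\beta$ may depend on the number, the lengths and the weights of the jobs, then (C) has an $O(\beta\Delta^{1/3})$-competitive algorithm for every $f$.
\end{corollary}

\subsection{Lower bound on the competitive ratio}

We prove the lower bound for all speeds up to 2 at once. For $\varepsilon=0$, we read $\varepsilon^{-1/2}$ as $\infty$.

\begin{theorem}\label{thm:lower}
For every cost function $f$ and every $\varepsilon\in[0,1]$, each randomized algorithm of speed $1+\varepsilon$ for (A) or (B) has competitive ratio $\Omega(\min\{\Delta^{1/3},\varepsilon^{-1/2}\})$. For standard costs this holds even if each job requires a single resource.
\end{theorem}

\begin{proof}
Let $K:=\Kmax$ and $m:=\lfloor\min\{\Delta^{1/3},\varepsilon^{-1/2}\}\rfloor$. We may assume that $m\ge2$. Let $M:=m^2+2$, and let $n_0$ be a large multiple of $m$. For $k=1,\ldots,m$, \emph{burst} $k$ consists of $n_k$ jobs of length $p_k$ and weight $w_k$, where
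\begin{align*}
\text{in (A):}\quad&n_k=n_0M^k,&&p_k=K/(mn_k^2),&&w_k=1;\\
\text{in (B):}\quad&n_k=n_0M^{m-k},&&p_k=1,&&w_k=K/(mn_k^2).
\end{align*}
In both cases the total lengths $V_k:=n_kp_k$ satisfy
\[
V_{k+1}=V_k/M\qquad\text{and}\qquad n_kw_kV_k=K/m.
\]
Burst $k$ is released at time $T_k$, where $T_1:=0$ and $T_{k+1}:=T_k+V_k$.

We choose the requirements so that making at least half of a burst ready costs at least $K/4$. In general, we let each of these jobs require all of $\R$. For a standard cost, put $K':=\sum_{i\ge1}K_i$, which is positive as $\Delta>1$. We give each job one resource, in such a way that at most $\lceil n_kK_i/K'\rceil$ jobs of burst $k$ require $R_i$. This number is at most $2n_kK_i/K'$ if $n_0$ is large. Then making half of the burst ready costs at least $K_0+K'/4\ge K/4$.

Instance $\mathcal I_0$ consists of all the bursts. For $1\le k\le m$, instance $\mathcal I_k$ consists of the first $k$ bursts and a \emph{stream} of $m^2n_k$ jobs of length $p_k$ and weight $w_k$. The jobs of the stream require only a cheapest resource, and they arrive at $T_{k+1},T_{k+1}+p_k,T_{k+1}+2p_k,\ldots$

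\begin{claim}
Each of these instances has $\OPT\le8K$.
\end{claim}

\begin{proof}
In $\mathcal I_0$, replenish $\R$ at $T_m$, and process the bursts in reverse order. A job of burst $l$ has flow time at most $2\sum_{h\ge l}V_h\le4V_l$. The total cost is at most $5K$.

In $\mathcal I_k$, replenish $\R$ at $T_k$, and process burst $k$ in $[T_k,T_{k+1}]$. Divide the stream into $m^3$ groups of $n_k/m$ consecutive jobs. Serve each group by one order at its last release date, and process it immediately in release date order. These orders cost $m^3\Kmin\le K$. Each job of the stream has flow time $V_k/m$, which gives a weighted total of $m^2n_kw_kV_k/m=K$. The stream is finished by $T_k+MV_k$. Then process bursts $k-1,\ldots,1$ in this order. A job of burst $l<k$ has flow time at most $2\sum_{h\ge l}V_h+MV_k\le5V_l$. So the bursts have total weighted flow time at most $5K$, and the total cost is at most $8K$.
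\end{proof}

Let $\pi_k$ be the probability that the algorithm makes at least half of burst $k$ ready before $T_{k+1}$. It is the same for $\mathcal I_0$ and $\mathcal I_k$, because these instances agree before $T_{k+1}$. If $\pi_k\ge1/2$ for every $k$, then on $\mathcal I_0$ the algorithm spends at least $K/8$ in expectation in each interval $[T_k,T_{k+1})$. Its expected cost is then at least $mK/8$.

Otherwise, take $k$ with $\pi_k<1/2$, and consider $\mathcal I_k$. With probability at least $1/2$, at least $V_k/2$ work of burst $k$ is left at $T_{k+1}$. Suppose this happens, and let $0\le y\le m^2V_k/4$. At time $T_{k+1}+y$, the remaining work of burst $k$ and of the released jobs of the stream is at least
\[
V_k/2+y-(1+\varepsilon)y\ge V_k/4,
\]
as $\varepsilon m^2\le1$. So at least $n_k/4$ jobs of weight $w_k$ are unfinished. The weighted flow time is therefore at least $m^2V_kn_kw_k/16=mK/16$, and the expected cost is at least $mK/32$. In both cases the competitive ratio is at least $m/256$.
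\end{proof}

For instance, with $K_0=0$, $K_1=1$ and $K_2=K\ge1$, the best ratio at unit speed is $\Theta(K^{1/3})$. With $K_0=0$ and $s$ resources of equal cost, it is $\Theta(s^{1/3})$.

\section{Competitive analysis for standard costs and a faster machine}\label{sec:speed}

In this section $f$ is a standard cost. In view of Lemma~\ref{lem:faster}, we look for ready times whose excess is only a small fraction of $c^\star$. This requires more than a good competitive ratio for JRP, and we also have to handle jobs with several resources.

The algorithm has a real parameter $\lambda\ge1$. It places orders only at certain \emph{checkpoints} $\tau_1<\tau_2<\cdots$, and we let $\tau_0:=-\infty$. A job is \emph{admitted} at the first checkpoint at or after its release date.

The orders are guided by the following simulation. Each resource $R_i$ with $K_i>0$ has a counter, initially zero. When the counter reaches $K_i$, the resource \emph{fires}, and the counter is reset to zero. An admitted job $j$ \emph{lacks} $R_i$ at time $t$ if $R_i\in R(j)$, $K_i>0$, and $R_i$ has not fired in $[r_j,t]$. While the job lacks some resource, it \emph{pays} at rate $\lambda w_j$ into the counter of the lacking resource of smallest index. The simulation ignores the actual orders. Since jobs are admitted only at checkpoints, its course up to the next checkpoint can be predicted exactly.

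\begin{algo}{Counters$(\lambda)$}
Initialization: $k:=1$ and $\theta_0:=\infty$.
\begin{enumerate}
\item Let $\tau_k$ be the first time $t$ at which $t=\theta_{k-1}$, or the jobs with $\tau_{k-1}<r_j\le t$ satisfy $\sum\lambda w_j(t-r_j)=\Kmin$. At time $\tau_k$, admit these jobs.
\item Predict the future firings, assuming no further admissions. Let $\theta_k$ be the first time such that the costs $K_i$ of the predicted firings in $(\tau_k,\theta_k]$ add up to at least $\Kmin$. If there is no such time, let $\theta_k:=\infty$.
\item Replenish the resources with $K_i=0$, those that fired in $(\tau_{k-1},\tau_k]$, and those predicted to fire in $(\tau_k,\theta_k)$. Let $k:=k+1$, and go to step~1.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:counters}
Algorithm Counters satisfies $c_\Q\le5(c^\star+\lambda W^\star)$ and $E\le2c^\star/\lambda$.
\end{lemma}

\begin{proof}
First we show that an admitted job which lacks nothing is ready. Let $j$ be admitted at $\tau_k$. The resources with $K_i=0$ are replenished at $\tau_k$. Suppose that $R_i$ fires at time $e\ge r_j$. If $e\le\tau_k$, then $R_i$ is replenished at $\tau_k$. If $e$ is a later checkpoint, then $R_i$ is replenished at $e$. Otherwise, let $\tau_l\ge\tau_k$ be the last checkpoint before $e$. Then $e<\theta_l$, so $R_i$ is replenished at $\tau_l$. This proves the assertion. Consequently, at every time in $[r_j,\rho_j)$, job $j$ either is not yet admitted or is paying.

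Let $\Pi$ be the total of all payments. Those made by the jobs before their times $\rho_j^\star$ add up to at most $\lambda W^\star$. Suppose that $j$ pays into the counter of $R_i$ at a time $t\ge\rho_j^\star$. Then $\Q^\star$ replenishes $R_i$ in $[r_j,t]$, and $R_i$ does not fire in this interval. The firings of $R_i$ divide the time axis into intervals, and the counter receives at most $K_i$ in each of them. We charge the payment to an order of $R_i$ by $\Q^\star$ in the same interval. Hence
\begin{equation}\label{eq:payments}
\text{the payments made at times $t\ge\rho^\star_j$ add up to at most }c^\star,
\end{equation}
and $\Pi\le c^\star+\lambda W^\star$.

Next we bound the number $N$ of checkpoints. If $\tau_k=\theta_{k-1}$, then the firings in $(\tau_{k-1},\tau_k]$ cost at least $\Kmin$. All the firings together cost at most $\Pi$. If $\tau_k\neq\theta_{k-1}$, then either $\Q^\star$ has an order in $(\tau_{k-1},\tau_k]$, or the jobs released in this interval contribute at least $\Kmin$ to $\lambda W^\star$. So $N\Kmin\le\Pi+c^\star+\lambda W^\star$. At each checkpoint, the joint cost and the predicted firings cost at most $\Kmin$ each. Therefore
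\[
c_\Q\le2N\Kmin+\Pi\le5(c^\star+\lambda W^\star).
\]

Finally, $\lambda E$ is obtained by counting the times in $[\rho_j^\star,\rho_j)$ at rate $\lambda w_j$ for each job $j$. The times at which $j$ is paying contribute at most $c^\star$ by~\eqref{eq:payments}. The jobs admitted at $\tau_k$ contribute at most $\Kmin$ before their admission, and they contribute nothing then unless $\Q^\star$ has an order in $(\tau_{k-1},\tau_k]$. This adds at most $q\Kmin\le c^\star$.
\end{proof}

\begin{theorem}\label{thm:speed}
For every standard cost and every $\varepsilon\in(0,1]$, problems (A) and (B) have deterministic $O(\min\{\Delta^{1/3},\varepsilon^{-1/2}\})$-competitive algorithms of speed $1+\varepsilon$.
\end{theorem}

\begin{proof}
If $\Delta^{1/3}\le\varepsilon^{-1/2}$, use Theorem~\ref{thm:upper}. Otherwise run Counters with $\lambda=\varepsilon^{-1/2}$. By Lemmas~\ref{lem:counters} and~\ref{lem:faster}, $c_\Q\le5\lambda\OPT$ and
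\[
\Phi_{1+\varepsilon}(\rho)\le F^\star+\frac2\varepsilon\cdot\frac{2c^\star}\lambda\le4\lambda\OPT.
\]
With Lemma~\ref{lem:machine}, the total cost is at most $13\lambda\OPT$.
\end{proof}

\begin{corollary}\label{cor:scalable}
For every standard cost and every $\varepsilon\in(0,1]$, problem (C) has a deterministic $O(1/\varepsilon)$-competitive algorithm of speed $1+\varepsilon$.
\end{corollary}

\begin{proof}
Run Counters with $\lambda=1/\varepsilon$, and let $\eta:=\varepsilon/3$. Then $c_\Q\le5\OPT/\varepsilon$ and $\Phi_{1+\eta}(\rho)\le8\OPT$. Schedule the ready jobs by the highest density first rule. This rule is $O(1/\eta)$-competitive against a machine that is $1+\eta$ times slower~\cite{becchetti}, and $(1+\eta)^2\le1+\varepsilon$.
\end{proof}

\begin{remark}
Step~1 of Epochs may be a hard optimization problem. For standard costs it can be avoided, because the ready times of Counters are $(2\Kmax/\lambda)$-bounded. Indeed, fix a time $t$, and consider the jobs released by $t$. Those not yet admitted accumulate at most $\Kmin$ at rates $\lambda w_j$ until the next checkpoint. All payments of the considered jobs after $t$ go to resources that have not fired since $t$, so they add up to at most $\sum_{i\ge1}K_i$. By Theorem~\ref{thm:offline} and Lemma~\ref{lem:counters}, Counters with $\lambda=\Delta^{1/3}$ thus also attains the bound of Theorem~\ref{thm:upper}.
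\end{remark}

\section{Competitive analysis for unit-time jobs of unit weight}\label{sec:unit}

The proof of Theorem~\ref{thm:lower} uses bursts of very different densities. In problem (U) all the densities are equal, and the exponent drops from $1/3$ to $1/4$. The machine has unit speed in this section.

\subsection{Online algorithm for problem (U)}

Let $\lambda:=\lceil\bar\Delta^{1/4}\rceil$ and $L:=\sqrt{\Kmax+1}/\lambda$. For integers $h\ge0$, let $J_h$ be the set of jobs released in $((h-1)L,hL]$. The following rules run in parallel.

\begin{algo}{UnitJobs}
\begin{enumerate}
\item Run Epochs$(4,\lambda)$ for the cost function that equals $f+1$ on non-empty sets. This rule ignores the orders of the other rules.
\item At time $hL$, replenish a set $X\subseteq \R$ that minimizes
\[
f(X)+\lambda^2L\cdot|\{j\in J_h:R(j)\not\subseteq X\}|,
\]
and \emph{mark} the jobs $j\in J_h$ with $R(j)\not\subseteq X$.
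\item Whenever at least $L$ marked jobs are waiting, replenish $\R$.
\item Whenever the machine is free and some ready job has not been started, start such a job.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:unitupper}
For every cost function $f$, Algorithm UnitJobs is $(7\lambda+4)$-competitive for (U). Hence its ratio is $O(\bar\Delta^{1/4})$.
\end{theorem}

\begin{proof}
The cost function of rule~1 is monotone and subadditive, and its largest and smallest positive values have ratio $\bar\Delta\le\lambda^4$. By Observation~\ref{obs:q}, $c^\star+q+W^\star\le c^\star+n+W^\star\le\OPT$. So by Lemma~\ref{lem:epochs}, the orders of rule~1 cost at most $4\lambda\OPT$, and the total waiting time is at most $\OPT$. The other orders can only decrease the waiting time.

In rule~2, one candidate for $X$ is the union of the orders of $\Q^\star$ in the interval $((h-1)L,(h+\lambda)L]$. Each order of $\Q^\star$ lies in at most $\lambda+1$ of these intervals. A job of $J_h$ that is not served by this candidate waits at least $\lambda L$ under $\Q^\star$. So the minima in rule~2 add up to at most $(\lambda+1)c^\star+\lambda W^\star$. An order of rule~3 costs less than $\lambda^2L^2$, and it makes at least $L$ marked jobs ready. It is therefore covered by the terms $\lambda^2L$ of these jobs. Thus rules~2 and~3 cost at most $(\lambda+1)\OPT$ together.

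Let $N(t)$ and $N^\star(t)$ be the numbers of released, unfinished jobs at time $t$ under the algorithm and under $S^\star$. If the machine is idle at $t$, then all the $N(t)$ jobs are waiting. Otherwise, let $a$ be the beginning of the maximal busy interval containing $t$. All the jobs processed in $[a,t]$ or unfinished at $t$ have $\rho_j\ge a$. A job with $\rho_j\ge a$ and $r_j<a-L$ is marked and waiting just before $a$, so there are fewer than $L$ such jobs. If $n'$ jobs are released in $[a-L,t]$, then
\[
N(t)\le L+n'-\lfloor t-a\rfloor\qquad\text{and}\qquad N^\star(t)\ge n'-(t-a+L).
\]
Hence $N(t)\le N^\star(t)+2L+1$. The machine is busy for $n$ time units, so the total flow time is at most $\OPT+F^\star+(2L+1)n$.

Finally, group the jobs by their ready times $\rho_j^\star$. A group of $b$ jobs has its own order in $\Q^\star$, so it contributes at least $\Kmin+b(b+1)/2\ge b\sqrt{\Kmin+1}$ to $\OPT$. Therefore $Ln\le(\sqrt{\bar\Delta}/\lambda)\OPT\le\lambda\OPT$. As $n\le\OPT$, the total flow time is at most $(2\lambda+3)\OPT$. Adding the ordering costs proves the theorem.
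\end{proof}

\subsection{Lower bound on the competitive ratio}

\begin{theorem}\label{thm:unitlower}
For every cost function $f$, each randomized algorithm for (U) has competitive ratio $\Omega(\bar\Delta^{1/4})$.
\end{theorem}

\begin{proof}
Let $K:=\Kmax$ and $m:=\lfloor\bar\Delta^{1/4}\rfloor$. We may assume that $m\ge2$, and then $K\ge15$. Let $g:=\lceil\sqrt{\Kmin+1}\,\rceil$ and $b:=mg$. For $k=1,\ldots,m$, burst $k$ consists of $b$ jobs that are released at $(k-1)b$ and require all of $\R$.

Instance $\mathcal I_0$ consists of all the bursts. One order at the last release date shows that its optimum is at most
\[
K+2m^2b^2=K+2m^4g^2\le K+8(K+1)\le10K.
\]
Let $T$ be a multiple of $g$ with $gT\ge m(K+b^2)$. Instance $\mathcal I_k$ consists of the first $k$ bursts, and of $T$ jobs that require only a cheapest resource and arrive at $kb,kb+1,\ldots,kb+T-1$. Serve each burst at its release date, and the other jobs in consecutive groups of $g$. This costs at most $m(K+b^2)+T\Kmin/g+gT\le3gT$.

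Let $\pi_k$ be the probability that the algorithm makes burst $k$ ready before time $kb$. It is the same for $\mathcal I_0$ and $\mathcal I_k$. If $\pi_k\ge1/2$ for all $k$, then the expected cost on $\mathcal I_0$ is at least $mK/2$, and the ratio is at least $m/20$. If $\pi_k<1/2$, then on $\mathcal I_k$, with probability at least $1/2$, at least $b$ released jobs are unfinished throughout $[kb,kb+T)$. The expected cost is then at least $mgT/2$, and the ratio is at least $m/6$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined the competitive ratios of problems (A), (B) and (U) up to absolute constants for every positive, monotone, subadditive ordering cost. For (A) and (B) with standard costs, we have also determined the effect of a machine of speed $1+\varepsilon\le2$. In these problems the constant ratio known for one resource and identical jobs survives distinct processing times or distinct weights, but it does not survive resources of very different costs.

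Our bounds for (C) are not known to be tight. Can the ratio $O(1/\varepsilon)$ of Corollary~\ref{cor:scalable} be lowered to $O(\varepsilon^{-1/2})$? What is the best ratio for (U) on a faster machine, and how do the exponents change with parallel machines? The exact constants are open even for one resource. Finally, our lower bounds apply only to online algorithms, and it would be interesting to know whether the offline version of (A) admits a constant-factor approximation when the costs are standard and each job requires one resource.

\end{document}
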